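# Doppler Robust Radar Codes with PAR Headroom in Arbitrary Colored Disturbance: A Nearly Sharp Similarity Law and an $N^{-2/3-o(1)}$ Approximation Bound

Claude

*Autonomous unpublished manuscript*

**Abstract**

This paper studies radar codes of length $N$ that maximize the worst case Signal to Noise Ratio (SNR) over all Doppler shifts, under energy and Peak to Average power Ratio (PAR) constraints. The disturbance covariance is known but arbitrary. We analyze a procedure that repeatedly locates a blind Doppler frequency and adds to the code a small random term matched to it.

First, let a unimodular reference code and a tolerance $\varepsilon\le1$ be given, with PAR limit at least $(1+\varepsilon)^2$. Moving each entry by at most $\varepsilon$, we obtain at every Doppler a fraction $\varepsilon^2/\kappa^2$ of the average SNR of the reference, up to logarithmic factors. Here $\kappa$ is the ratio of the largest to the mean diagonal entry of the inverse covariance. For small $\varepsilon$ and $12\le\kappa\le N/3$, this is worst case optimal up to those factors.

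Second, for every fixed PAR limit above one and without a similarity constraint, we obtain the approximation bound $N^{-2/3}$, up to logarithmic factors. It holds for continuous phases and for every uniform alphabet of at least three phases. The exponent $2/3$ is not proved optimal, but we show that the gap of the semidefinite relaxation exceeds every power of $\ln N$, even in stationary clutter. The expected running times are polynomial in $N$ and $1/\varepsilon$.

**Index Terms**

Radar Waveform Design, Doppler Robustness, Similarity Constraint, Randomized Algorithm, Approximation Bound, Plank Theorems, Minimum Modulus of Trigonometric Polynomials.

## I. Introduction

A radar that adapts its code to the disturbance can gain a great deal at one Doppler frequency and become almost blind at another. When the target velocity is unknown, the natural figure of merit is therefore the smallest SNR over the Doppler axis. The code must also respect the dynamic range of the amplifier, and it should stay close to a reference with a good ambiguity function.

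De Maio, Huang, Piezzo, Zhang, and Farina [1] formulated code design under a PAR constraint and treated it by Semidefinite Programming (SDP) relaxation and randomization. For known Doppler they proved the approximation bound $\pi/4$. For their two robust problems, with continuous and quantized phases, they gave algorithms without a bound, and we know of no published one. They also left open the addition of a similarity constraint.

The robust problem contains a classical difficulty. If the inverse covariance tends to the all-one matrix, it asks for a polynomial with bounded coefficients whose modulus is large on the whole unit circle. A general covariance attaches arbitrary weights to the coefficients, and a similarity constraint prescribes them approximately.

In this paper we prove a perturbation theorem that handles both features. A trigonometric polynomial of length $N$ and polynomially bounded size can be moved to distance about $n^{3/2}/N$ from zero, everywhere, by changing **any** prescribed $n$ coefficients by at most one each. This has three consequences.

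- The robust problem with PAR and similarity constraints admits a worst case SNR guarantee, provided the reference has PAR headroom (Theorem 4.1). For unimodular references the guarantee is sharp up to logarithms (Proposition 6.1).
- With PAR headroom, a single code can nearly retain the bound $\pi/4$ at a nominal Doppler and satisfy this guarantee at all others (Corollary 4.2).
- Both robust problems of [1] have the approximation bound $N^{-2/3-o(1)}$ for every covariance, if the PAR limit is fixed above one and at least three phases are allowed (Theorem 5.1).

Section II states the problems and discusses earlier work. Section III presents the repair procedure, and Sections IV and V apply it. Section VI proves limits on the achievable performance, and Section VII concludes. The proofs are in the Appendix.

### A. Notation

Vectors and matrices are in boldface, with entries indexed from $0$ to $N-1$, where $N\ge2$. The symbols $(\cdot)^*$, $(\cdot)^H$, and $\odot$ denote conjugate, conjugate transpose, and entrywise product. We write $e(t)=\exp(j2\pi t)$, and $\|\cdot\|_\infty$ for the largest modulus of a vector or function. The letter $C$ denotes a positive absolute constant that may change from line to line. Running times count real arithmetic operations and random draws.

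Let $\mathcal P_N$ be the set of functions $A(\nu)=\sum_{k<N}a_ke(k\nu)$ on $\mathbb R/\mathbb Z$. Bernstein's inequality states that $\|A'\|_\infty\le2\pi N\|A\|_\infty$. Hence $\|A\|_\infty$ is at most twice the maximum of $|A|$ on a uniform grid of at least $2\pi N$ points. The same holds for vector coefficients.

If the circle is split into $n$ equal cells $J$, then $\sup_J|A|^2\le n\int_J|A|^2+2\int_J|AA'|$. The Cauchy–Schwarz inequality and Parseval's identity give

$$\sum_J\sup_J|A|^2\le(n+4\pi N)\int_0^1|A|^2 .\tag{1}$$

## II. System Model and Formulation of the Problems

We use the model of [1]. The disturbance has covariance $\mathbf M\succ\mathbf 0$, and $\mathbf Q=\mathbf M^{-1}$. The steering vector $\mathbf p(\nu)$ has entries $e(k\nu)$. Up to the target power, the SNR of a code $\mathbf c$ and its worst case value are

$$f(\mathbf c,\nu)=(\mathbf c\odot\mathbf p(\nu))^H\mathbf Q\,(\mathbf c\odot\mathbf p(\nu)),\qquad W(\mathbf c)=\min_\nu f(\mathbf c,\nu).$$

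For $1\le\gamma\le N$, let $\mathcal C_\gamma=\{\mathbf c:\|\mathbf c\|^2=N,\ \|\mathbf c\|_\infty^2\le\gamma\}$. The robust Waveform Design Problem (WDP) of [1] and its phase quantized version are

$$\max\ W(\mathbf c)\quad\text{s.t.}\quad\mathbf c\in\mathcal C_\gamma,\tag{2}$$

$$\max\ W(\mathbf c)\quad\text{s.t.}\quad\mathbf c\in\mathcal C_\gamma,\quad\arg c_k\in\tfrac{2\pi}{M}\mathbb Z\ \text{ whenever }c_k\ne0.\tag{3}$$

Given a reference code $\mathbf s$, the similarity constrained version is

$$\max\ W(\mathbf c)\quad\text{s.t.}\quad\mathbf c\in\mathcal C_\gamma,\quad\|\mathbf c-\mathbf s\|_\infty\le\varepsilon.\tag{4}$$

The *spread* of the disturbance is $\kappa=N\max_kQ_{kk}/\operatorname{tr}\mathbf Q\in[1,N]$.

The relaxation of (2) and (3) used in [1] replaces $\mathbf c\mathbf c^H$ by a matrix $\mathbf X\succeq\mathbf 0$ with $X_{kk}\le\gamma$ and $\operatorname{tr}\mathbf X=N$. Its value $V$ bounds (2)–(4) from above, and

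$$V=\max\Big\{\sum_kd_kQ_{kk}:\ 0\le d_k\le\gamma,\ \sum_kd_k=N\Big\}.\tag{5}$$

Indeed, the relaxed SNR has Doppler average $\sum_kX_{kk}Q_{kk}$, and it is constant when $\mathbf X$ is diagonal.

Randomizing from a diagonal solution produces independent phases, which can be very poor. For the all-one matrix, $V=N$, whereas independent signs typically give $W$ of order $1/N$ [2].

The closest earlier results differ from ours as follows.

1) The max-min design of [3] has a similarity constraint but no PAR constraint. The entrywise similarity constraint comes from [4], where the Doppler is known. The bounds of [5] deteriorate with the number of quadratic constraints, which here is infinite.

2) For equal weights and no reference code, much sharper results are known. Kahane [6] constructed ultraflat unimodular polynomials. Flat polynomials with coefficients $\pm1$ were found in [7], and ultraflat ones are reported in [8]. These theorems do not address arbitrary weights or a prescribed reference.

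3) The plank theorems of Bang [9] and Nazarov [10] keep a discrete family of affine forms away from zero. Proposition 3.1 is an analogue for a curve of complex forms. Logarithmic potentials enter plank problems through the product maximization used in [11].

4) Repairing one violated constraint at a time with fresh randomness is the idea of Moser and Tardos [12], and small Gaussian steps are used in discrepancy theory [13]. The Taylor approximation of logarithmic degree in Lemma 3.3 is borrowed from quantitative transversality [14].

## III. Randomized Repair of Blind Doppler Frequencies

### A. The scalar algorithm

Let $F\in\mathcal P_N$, let $H\subseteq\{0,\dots,N-1\}$ have $n\ge1$ elements, and let $|b_k|=1$ for $k\in H$. Fix $\ell\ge\max(\ell_0,\ln N)$ with $\|F\|_\infty\le e^\ell$, and put

$$\theta=\sqrt n,\qquad m=\frac{n^{3/2}}{C_1N\ell^6},\qquad T=\Big\lceil\frac{C_0\ell^2N\theta}{m}\Big\rceil,\qquad D=16\ell^{3/2}.\tag{6}$$

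The absolute constants $C_0,C_1,\ell_0$ are chosen in Appendix C. Let $\Gamma$ be the uniform grid with $\lceil2\pi N(e^\ell+\theta)/m\rceil$ points.

---

**Algorithm 1** Repair procedure

`Input:` $F$, $H$, $(b_k)$, $\ell$, and a mode (complex or real);

`Output:` coefficients $(x_k)_{k\in H}$, or failure;

1. set $\mathbf x=\mathbf 0$;
2. evaluate $G(\nu)=\sum_{k\in H}x_kb_ke(k\nu)$ and $P=F+G$ on $\Gamma$;
3. if $\max_\Gamma|G|>\theta/2$, or $T$ updates have been made, stop with failure;
4. if $\min_\Gamma|P|\ge2m$, stop, returning $\mathbf x$ if $\|\mathbf x\|_\infty\le1$ and failure otherwise;
5. pick $\hat\nu\in\Gamma$ with $|P(\hat\nu)|<2m$, draw $\xi\sim\mathcal N_{\mathbb C}(0,1)$, and put $\zeta_k=\xi\, b_k^*e(-k\hat\nu)$;
6. add to $x_k$ the term $\frac mn\zeta_k$ in complex mode, or $\frac mn(2\Re\zeta_k+Dg_k)$ in real mode, with fresh independent $g_k\sim\mathcal N(0,1)$; go to step 2.

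---

The real mode will be used to change amplitudes while keeping quantized phases fixed.

**Proposition 3.1:** In complex mode, with probability at least $1/2$, Algorithm 1 returns $\mathbf x$ with $\|\mathbf x\|_\infty\le1$ and

$$\Big|F(\nu)+\sum_{k\in H}x_kb_ke(k\nu)\Big|\ge\frac{n^{3/2}}{C_1N\ell^6}\qquad\text{for all }\nu.\tag{7}$$

The same holds in real mode if $n\ge256\ell^3$ and $B(\nu)=\sum_{k\in H}b_k^2e(k\nu)$ satisfies $\|B\|_\infty\le8\sqrt{n\ell}$. The running time is polynomial in $e^\ell$.

*Proof:* See Appendix C. ■

An update may create new blind frequencies, so termination is not evident. The proof uses a potential close to $\ln|P(\nu)|^2$. On average, an update raises it near $\hat\nu$ and lowers it nowhere. The total available increase is limited by the length of the curve $F$ near the origin. The next two lemmas express these facts.

**Lemma 3.2:** Let $m>0$, $\ell\ge1$, and $\varphi(z)=\ell(1+|z|^2/m^2)^{1/\ell}$. Let $Z$ be a centered Gaussian vector in $\mathbb C=\mathbb R^2$ with $E|Z|^2=v$ and $|E[Z^2]|\le v/\ell$. Then, for every $z\in\mathbb C$,

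$$E\varphi(z+Z)-\varphi(z)\ge\frac v{m^2}\Big(1+\frac{|z|^2+v}{m^2}\Big)^{-2}.$$

*Proof:* See Appendix A. ■

**Lemma 3.3:** Let $\theta,\ell\ge1$ and $F\in\mathcal P_N$ with $\|F\|_\infty\le e^\ell$. Put

$$d\mu=(|F'|+2\pi N\theta)\,d\nu,\qquad\psi=\frac{\theta^2}{\theta^2+|F|^2}.$$

Then $\int_J\psi\,d\mu\le C\theta\ell$ for every interval $J$ of length $1/N$.

*Proof:* See Appendix B. ■

### B. Arbitrary covariance matrices

If the inverse covariance has large effective rank, one random perturbation suffices. Otherwise a single direction carries a substantial part of the SNR, and Algorithm 1 applies to that direction.

**Proposition 3.4:** Let $\mathbf y\in\mathbb C^N$ and radii $\rho_k\ge0$, not all zero, be given. Put

$$S=\sum_k\rho_k^2Q_{kk},\qquad q=\max_k\rho_k^2Q_{kk}.$$

Let $\Delta\ge1$ satisfy $\sum_k|y_k|\sqrt{Q_{kk}}\le\Delta\sqrt S$, and let $\ell=\ell_0+3\ln(N\Delta)$.

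(i) In expected time polynomial in $N\Delta$, one can find $\mathbf z$ with $|z_k-y_k|\le\rho_k$ for all $k$ and

$$W(\mathbf z)\ge\frac{S}{C\ell^{15}}\Big(\frac S{Nq}\Big)^2.\tag{8}$$

(ii) Suppose that $\mathbf y$ is real with $y_k\ge\rho_k$, that $M\ge3$, and that $S/q\ge C\ell^4$. Then, in the same expected time, one can find $\mathbf z$ satisfying (8), with phases in $\frac{2\pi}M\mathbb Z$ and $\big||z_k|-y_k\big|\le\rho_k$.

*Proof:* See Appendix D. ■

## IV. Robust PAR and Similarity Constrained WDP

For problem (4), we apply Proposition 3.4 to the reference code with equal radii, and then restore the energy by scaling.

**Theorem 4.1:** Let $\mathbf s\in\mathcal C_{\gamma_0}$, $0<\varepsilon\le1$, and $\sqrt{\gamma_0}+\varepsilon\le\sqrt\gamma$. For every $\mathbf M\succ\mathbf 0$, one can find, in expected time polynomial in $N/\varepsilon$, a feasible code for (4) with

$$W(\mathbf c)\ge\frac{\varepsilon^2}{\kappa^2}\cdot\frac{\operatorname{tr}\mathbf Q}{C\gamma_0\ln^{15}(2N/\varepsilon)}.\tag{9}$$

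*Proof:* See Appendix E. ■

Nothing is assumed about the performance of the reference, whose SNR may nearly vanish at many frequencies. For unimodular $\mathbf s$ we may take $\gamma_0=1$. Then $\operatorname{tr}\mathbf Q$ is the Doppler average of $f(\mathbf s,\nu)$, and no feasible code has $W>4\operatorname{tr}\mathbf Q$. Thus (9) is also an approximation bound for (4).

The output satisfies $\|\mathbf c-\mathbf s\|^2\le\varepsilon^2N$ as well. By the Cauchy–Schwarz inequality, the discrete ambiguity functions of the two codes, normalized to peak one, differ by at most $2\varepsilon$.

The simulations in [1] display a choice between performance at a nominal Doppler and robustness. Taking the matched code as the reference gives a guarantee for both.

**Corollary 4.2:** Let $0<\varepsilon\le1$ and $\gamma\ge(1+\varepsilon)^2$, and fix $\bar\nu$. In expected time polynomial in $N/\varepsilon$, one can generate $\mathbf c\in\mathcal C_\gamma$ that always satisfies (9) with $\gamma$ in place of $\gamma_0$, and for which

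$$E[f(\mathbf c,\bar\nu)]\ge\Big(\frac\pi4-4\varepsilon\Big)\max_{\mathbf c'\in\mathcal C_\gamma}f(\mathbf c',\bar\nu).$$

*Proof:* See Appendix E. ■

## V. Robust PAR Constrained and Phase Quantized WDP

The factor $\kappa^{-2}$ can be as small as $N^{-2}$. In (2) and (3), however, PAR headroom also permits some pulses to be switched off. If fewer than about $N^{2/3}$ pulses account for $V$, keeping only the best of them is preferable to repairing their sum. This leads to a bound that does not involve the covariance.

**Theorem 5.1:** Let $N$ exceed an absolute constant, let $1+N^{-1/2}\le\gamma\le N$, and put $\eta=\min(1,\gamma-1)$. For every $\mathbf M\succ\mathbf 0$ and every alphabet size $M\ge3$, one can find, in expected time polynomial in $N$, a feasible code for (3) with

$$W(\mathbf c)\ge\frac{\eta^4}{CN^{2/3}\ln^{16}N}\,V.\tag{10}$$

This code is also feasible for (2), so the factor in (10) is an approximation bound for both problems.

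*Proof:* See Appendix F. ■

By (5), the construction does not require solving an SDP.

## VI. Performance Analysis

The analysis in this section is theoretical. We first show that both exponents in Theorem 4.1 are optimal, whichever unimodular reference is chosen.

**Proposition 6.1:** There is an absolute $\varepsilon_0>0$ with the following property. Let $0<\varepsilon\le\varepsilon_0$, let $12\le\kappa\le N/3$, and let $\mathbf s$ be unimodular. There is a covariance of spread at most $\kappa$ such that

$$W(\mathbf c)\le C\frac{\varepsilon^2}{\kappa^2}\operatorname{tr}\mathbf Q\qquad\text{whenever }\|\mathbf c-\mathbf s\|_\infty\le\varepsilon.$$

*Proof:* See Appendix G. ■

Next, the factor in (10) cannot be replaced by a constant or by a negative power of $\ln N$. This is already true for discrete clutter scatterers in white noise, the type of disturbance simulated in [1].

**Proposition 6.2:** Let $d\ge1$ be an integer, $L=4^d$, $N=1+\sum_{i=0}^{d-1}L^i$, and $1\le\gamma\le N/2^d$. There is a covariance

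$$\mathbf M=\mathbf I+\beta\sum_{r=1}^{N-1}\mathbf p(\nu_r)\mathbf p(\nu_r)^H$$

for which the optimal value of (2) is at most $18\cdot2^{-d}\,V$. Moreover, $d\ge\sqrt{(\log_2N)/2}$.

*Proof:* See Appendix H. ■

## VII. Conclusions

PAR headroom allows blind Doppler frequencies to be removed by small random corrections, for any disturbance covariance. Near a unimodular reference, the fraction of the average SNR that can be secured is $\varepsilon^2/\kappa^2$ up to logarithms, in the range of Proposition 6.1. Without a reference, the fraction $N^{-2/3-o(1)}$ of the relaxation value can be secured for each fixed $\gamma>1$.

The worst case relaxation gap remains undetermined between the bounds of Proposition 6.2 and Theorem 5.1. Binary phases, the case $\gamma=1$, and similarity combined with quantization or with known Doppler are not covered. The logarithmic powers have not been optimized, so the guarantees describe scaling and are not numerical predictions for short codes.

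## Appendix

### A. Proof of Lemma 3.2

Put $a=1/\ell$ and $x=|z|^2/m^2$. Let $\mathcal L\varphi(z)$ be half the expected second derivative of $\varphi$ at $z$ in the direction $Z$. Then

$$\mathcal L\varphi(z)=\frac{(1+x)^{a-2}}{m^2}\Big[(1+x)v-\frac{2(1-a)}{m^2}E\big(\Re(z^*Z)\big)^2\Big].$$

By hypothesis, $2E(\Re(z^*Z))^2\le(1+a)|z|^2v$. The bracket is therefore at least $v(1+a^2x)\ge v$, and $\mathcal L\varphi(z)\ge vm^{-2}(1+x)^{-2}$. Gaussian integration by parts gives

$$E\varphi(z+Z)-\varphi(z)=\int_0^1E\,\mathcal L\varphi(z+\sqrt uZ)\,du.$$

The claim follows from Jensen's inequality for $x\mapsto(1+x)^{-2}$, since $E|z+\sqrt uZ|^2\le|z|^2+v$. ■

### B. Proof of Lemma 3.3

Let $A$ be the Taylor polynomial of $F$ of degree $d=\lceil50+2\ell\rceil$ at an endpoint of $J$. By Bernstein's inequality, both $|F-A|$ and $|F'-A'|/N$ are bounded on $J$ by

$$(2\pi)^{d+1}e^\ell/d!\le2\pi e^{\ell-d}\le1.$$

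Hence $\theta^2+|A|^2\le3(\theta^2+|F|^2)$, and

$$\int_J\psi\,d\mu\le2\pi\theta+1+3\int_J\frac{\theta^2|A'|}{\theta^2+|A|^2}\,d\nu.$$

A real polynomial $h$ of degree at most $d$ has at most $d$ intervals of monotonicity, so $\int\theta^2|h'|/(\theta^2+h^2)\le\pi d\theta$. Applying this to $\Re A$ and $\Im A$ bounds the last integral by $2\pi d\theta$. ■

### C. Proof of Proposition 3.1

We choose $C_0\ge1$ first, then $C_1\ge1$, and finally $\ell_0=\max(3,\ln C_0,\ln C_1)$. For any such choices,

$$m\le\theta\ell^{-6},\qquad1/m\le e^{8\ell},\qquad|\Gamma|\le e^{11\ell},\qquad T\le e^{14\ell}.\tag{11}$$

The constants in Steps 1–3 use only (11), so they do not depend on $C_0$ or $C_1$.

Let $\tau\le T$ be the number of updates. Write $G_t,P_t$ for the functions after $t$ updates, frozen after time $\tau$, and $E_t$ for expectation given the history at time $t$. For $t<\tau$, let $\nu_t$ be the selected frequency. The tests in the algorithm give

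$$\|G_t\|_\infty\le\theta,\qquad|P_t(\nu_t)|<2m\qquad(t<\tau).$$

If a vector is returned, then $\|P_\tau\|_\infty\le e^\ell+\theta$ and $|P_\tau|\ge2m$ on $\Gamma$. Bernstein's inequality then gives (7). It remains to bound the probability of failure.

*Step 1: the increments.* Put $K(\nu)=n^{-1}\sum_{k\in H}e(k\nu)$. For $t<\tau$, the increment $Z_t=P_{t+1}(\nu)-P_t(\nu)$ is conditionally centered Gaussian. We claim that $v_t=E_t|Z_t|^2$ satisfies

$$|K(\nu-\nu_t)|^2\le\frac{v_t}{m^2}\le|K(\nu-\nu_t)|^2+\frac{2D^2}n,\qquad v_t\le3m^2,\qquad|E_t[Z_t^2]|\le\frac{v_t}\ell.\tag{12}$$

In complex mode $Z_t=m\xi K(\nu-\nu_t)$, and this is immediate. In real mode, abbreviating $K=K(\nu-\nu_t)$,

$$\frac{Z_t}m=\xi K+\xi^*\frac{B(\nu+\nu_t)}n+\frac Dn\sum_{k\in H}g_kb_ke(k\nu).$$

Therefore

$$\frac{v_t}{m^2}=|K|^2+\frac{|B(\nu+\nu_t)|^2}{n^2}+\frac{D^2}n,\qquad\frac{E_t[Z_t^2]}{m^2}=\frac{2KB(\nu+\nu_t)}n+\frac{D^2B(2\nu)}{n^2}.$$

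The hypotheses say that $D^2\le n$ and $\|B\|_\infty/n\le D/(2\ell\sqrt n)$. Each of the last two terms thus has modulus at most $(|K|^2+D^2/n)/(2\ell)$, and (12) follows.

In both modes, the increment of each $x_k$ is conditionally centered Gaussian, with variance at most $2D^2m^2/n^2$.

*Step 2: the gain of one update.* Take $\varphi,\mu,\psi$ from Lemmas 3.2 and 3.3. For $t<\tau$, let $I_t$ be the interval with left endpoint $\nu_t$ and $\mu(I_t)=m$.

Since $|P_t'|\le|F'|+2\pi N\theta$, we have $|P_t|\le3m$ on $I_t$. The length of $I_t$ is at most $m/(2\pi N\theta)\le1/(4\pi N)$, so $|K(\nu-\nu_t)|\ge1/2$ there. Lemma 3.2 and (12) give, for every $\nu$,

$$E_t\varphi(P_{t+1}(\nu))-\varphi(P_t(\nu))\ge\tfrac1{676}\mathbf 1_{I_t}(\nu).\tag{13}$$

*Step 3: the total available gain.* Fix $\nu$ and work on the event $t<\tau$. We have $|P_\tau-P_t|\le2\theta+\max_{t\le i<\tau}|Z_i|$. Gaussian tails, a union bound, and (11) yield

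$$E_t|P_\tau-P_t|^2\le8\theta^2+Cm^2\ln(2T)\le C\theta^2.$$

Since $P_t(\nu)$ is a martingale, $E_t|P_\tau|^2\le|P_t|^2+C\theta^2$. The function $\phi(r)=\ell(1+r/m^2)^{1/\ell}$ is increasing and concave, so

$$E_t\varphi(P_\tau)-\varphi(P_t)\le\phi(|P_t|^2+C\theta^2)-\phi(|P_t|^2).$$

On the range involved, $r/m^2\le Ce^{18\ell}$. Hence $\phi(r)\le C\ell$ and $\phi'(r)\le C/r$. Use the first bound where $|F|<2\theta$. Use the second where $|F|\ge2\theta$, since there $|P_t|\ge|F|/2$. This gives

$$E_t\varphi(P_\tau(\nu))-\varphi(P_t(\nu))\le C\ell\,\psi(\nu).\tag{14}$$

Split the circle into $N$ equal cells $J_r$, and let $w\ge0$ take the constant value $w_r$ on $J_r$. Sum (13) over the remaining updates, compare with (14), and integrate against $w\,d\mu$. Lemma 3.3 gives, for every $t$,

$$E_t\sum_{t\le i<\tau}\inf_{I_i}w\le\frac{C_2\ell^2\theta}m\sum_rw_r,\tag{15}$$

with an absolute $C_2\ge1$. Taking $w=1$ gives $E\tau\le C_2\ell^2N\theta/m$. With $C_0=8C_2$, we get $\Pr(\tau=T)\le1/8$.

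*Step 4: the updates do not accumulate at one frequency.* Fix $\nu\in\Gamma$, and put

$$A=\sum_{i<\tau}|K(\nu-\nu_i)|^2,\qquad w_r=\sup_{u\in J_{r-1}\cup J_r}|K(\nu-u)|^2.$$

Then $\inf_{I_i}w\ge|K(\nu-\nu_i)|^2$. Since $\int|K|^2=1/n$, inequality (1) gives $\sum_rw_r\le28N/n$. By (15), at every stopping time the expected remaining part of $A$ is at most

$$R=28C_2\ell^2\theta N/(nm)\ge1.$$

We iterate Markov's inequality, as in Khas'minskii's lemma. The terms of $A$ are at most one. When its partial sum first exceeds $4rR$, the conditional probability of later exceeding $4(r+1)R$ is at most $R/(4R-1)\le1/3$. Thus $\Pr(A>4rR)\le3^{-r}$ for every integer $r\ge0$.

Take $r=\lceil12\ell\rceil$. Outside an event of probability $1/8$, we have $A\le52\ell R$ for all $\nu\in\Gamma$.

*Step 5: conclusion.* Outside that event, (6) and (12) bound the sum of the conditional variances of the increments of $G(\nu)$, for $\nu\in\Gamma$, by

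$$52m^2\ell R+\frac{2D^2m^2T}n\le\frac{C\theta^2}{C_1\ell}.$$

For each $x_k$, the corresponding sum is at most $2D^2m^2T/n^2\le C/(C_1\ell)$. Here $C$ does not depend on $C_1$.

Let $Y$ be a complex martingale starting at zero, with conditionally Gaussian increments. The exponential martingales of its real and imaginary parts give

$$\Pr(|Y_\tau|>y,\ \text{total conditional variance}\le u)\le4e^{-y^2/(4u)}.$$

Apply this to each $G(\nu)$ with $y=\theta/2$, and to each $x_k$ with $y=1$. There are at most $2e^{11\ell}$ such events, so their total probability is at most $1/8$ when $C_1$ is large enough.

With probability at least $5/8$, therefore, $\tau<T$, $\max_\Gamma|G_\tau|\le\theta/2$, and $\|\mathbf x\|_\infty\le1$. The algorithm then returns $\mathbf x$. ■

### D. Proof of Proposition 3.4

Write $Q_{ik}=\mathbf v_i^H\mathbf v_k$ with $\mathbf v_k\in\mathbb C^N$, so that $f(\mathbf z,\nu)=\|\sum_kz_ke(k\nu)\mathbf v_k\|^2$. Let $\lambda\ge S/N$ be the largest eigenvalue of $\sum_k\rho_k^2\mathbf v_k\mathbf v_k^H$, with unit eigenvector $\mathbf w$. Let $C_3$ be a large absolute constant.

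*Case 1: $\lambda\le S/(C_3\ell)$.* Take $z_k=y_k+\rho_k\sigma_k$, with independent uniform signs $\sigma_k$. This meets the constraints in (i). It also meets those in (ii), where the entries are nonnegative.

For fixed $\nu$, the function $h=\sqrt{f(\mathbf z,\nu)}$ is convex and $\sqrt\lambda$-Lipschitz in $\boldsymbol\sigma$, and $Eh^2\ge S$. Talagrand's inequality [15] states that such a function deviates from its median by more than $t$ with probability at most $4e^{-t^2/(C\lambda)}$. The median is thus at least $\sqrt S-C\sqrt\lambda\ge0.9\sqrt S$, and

$$\Pr(h<0.6\sqrt S)\le4e^{-C_3\ell/C}.$$

As a function of $\nu$, $h$ is $2\pi N(\Delta+\sqrt N)\sqrt S$-Lipschitz. A union bound on a grid of $Ce^\ell$ points gives $W(\mathbf z)\ge S/4$ with probability at least $1/2$. Since $S\le Nq$, this implies (8).

*Case 2: $\lambda>S/(C_3\ell)$.* Put $a_k=\mathbf w^H\mathbf v_k$, so that $f(\mathbf z,\nu)\ge|\sum_kz_ka_ke(k\nu)|^2$. Arrange the numbers $\rho_k|a_k|$ as $\alpha_1\ge\dots\ge\alpha_N$. Then $\sum_i\alpha_i^2=\lambda$ and $\alpha_1^2\le q$.

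Let $n$ maximize $n^3\alpha_n^2$, with maximum $X$, and let $H$ hold the positions of the $n$ largest numbers. We have

$$\lambda\le\int_0^\infty\min(q,X/t^3)\,dt=\tfrac32q^{2/3}X^{1/3}.$$

Together with $X\le n^3q$, this gives

$$X\ge\frac{8\lambda^3}{27q^2},\qquad n\ge\frac{2\lambda}{3q}.\tag{16}$$

Also $\alpha_n^2\ge\alpha_1^2/N^3\ge S/N^5$.

For (i), put $u_k=1$. For (ii), draw the $u_k$ independently and uniformly from the $M$-th roots of unity. Define

$$F(\nu)=\frac1{\alpha_n}\sum_ku_ky_ka_ke(k\nu),\qquad b_k=\frac{u_ka_k}{|a_k|}\quad(k\in H).$$

Then $\|F\|_\infty\le\Delta N^{5/2}\le e^\ell$.

In (ii), the assumption on $S/q$ and (16) give $n\ge256\ell^3$. Since $M\ge3$, we have $E[u_k^2]=0$. Hoeffding's inequality gives $\Pr(|B(\nu)|>4\sqrt{n\ell})\le4e^{-4\ell}$. A grid of $7N$ points then shows that $\|B\|_\infty\le8\sqrt{n\ell}$ with probability at least $1/2$.

Run Algorithm 1, in complex mode for (i) and in real mode for (ii). Set $z_k=u_k(y_k+\alpha_nx_k/|a_k|)$ on $H$, and $z_k=u_ky_k$ elsewhere. The constraints hold because $\alpha_n/|a_k|\le\rho_k$ on $H$. On success,

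$$W(\mathbf z)\ge\alpha_n^2m^2=\frac X{C_1^2N^2\ell^{12}},$$

and (16) gives (8).

In both cases, success has probability at least $1/4$ and is certified on grids of polynomial size. Repeating until success gives the stated expected time. ■

### E. Proofs of Theorem 4.1 and Corollary 4.2

Apply Proposition 3.4(i) with $\mathbf y=\mathbf s$ and all radii equal to $\rho=\varepsilon/(3\sqrt{\gamma_0})$. Then $S=\rho^2\operatorname{tr}\mathbf Q$ and $S/(Nq)=1/\kappa$. By the Cauchy–Schwarz inequality, we may take $\Delta=\sqrt N/\rho\le3N/\varepsilon$.

The output has $\|\mathbf z\|=t\sqrt N$ with $|t-1|\le\rho\le1/3$. The code $\mathbf c=\mathbf z/t$ has energy $N$, and

$$|c_k-s_k|\le\tfrac32(\rho+\rho\sqrt{\gamma_0})\le\varepsilon.$$

In particular, $\|\mathbf c\|_\infty\le\sqrt\gamma$. Since $W(\mathbf c)\ge\frac9{16}W(\mathbf z)$, inequality (8) proves the theorem.

For the corollary, let $v_\gamma$ be the maximum of $f(\cdot,\bar\nu)$ on $\mathcal C_\gamma$. It is also the maximum on the convex set $\{\|\mathbf c\|^2\le N,\ \|\mathbf c\|_\infty^2\le\gamma\}$. Indeed, $f$ is convex in the code, and a point of energy below $N$ has an entry of modulus below one and is not extreme.

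Put $\gamma_0=(\sqrt\gamma-\varepsilon)^2\ge1$. Scaling gives $v_{\gamma_0}\ge(\gamma_0/\gamma)v_\gamma\ge(1-2\varepsilon)v_\gamma$. By [1, Proposition 3.5], SDP relaxation and randomization produce $\mathbf s\in\mathcal C_{\gamma_0}$ with $E[f(\mathbf s,\bar\nu)]\ge\frac\pi4v_{\gamma_0}$.

Apply the theorem to $\mathbf s$. The vector $(\mathbf c-\mathbf s)/\varepsilon$ lies in the convex set above, so $f(\mathbf c-\mathbf s,\bar\nu)\le\varepsilon^2v_\gamma$. The Cauchy–Schwarz inequality gives $f(\mathbf c,\bar\nu)\ge f(\mathbf s,\bar\nu)-2\varepsilon v_\gamma$. Taking expectations completes the proof. ■

### F. Proof of Theorem 5.1

Let $q_1\ge\dots\ge q_N$ be the sorted diagonal entries of $\mathbf Q$. Put $h=\lfloor\eta N/4\rfloor\ge\eta N/8$. Call the positions of $q_1,\dots,q_h$ *heavy* and the others *light*, and let $U=\sum_{i>h}q_i$.

Let $r$ be the midpoint of the interval $[\sqrt{1+\eta/2},\sqrt{1+\eta}]$. Its half-length is at least $\rho=\eta/12$.

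In each case below we construct $\mathbf z$ with admissible phases, $\|\mathbf z\|_\infty^2\le\gamma$, $\|\mathbf z\|^2\le4N$, and all light amplitudes in this interval. Such a vector has $\|\mathbf z\|^2\ge(N-h)(1+\eta/2)\ge N$. Scaling it to energy $N$ gives a feasible code and loses at most a factor of four in $W$.

*Case 1: $V\ge\gamma q_1N^{2/3}$.* Let $p=\lceil N/\gamma\rceil$, so that $V\le\gamma\sum_{i\le p}q_i$ by (5). Choose:

- $y_k=\rho_k=\sqrt\gamma/2$ at the positions of the $\min(p,h)$ largest diagonal entries;
- $y_k=\rho_k=0$ at the other heavy positions;
- $y_k=r$ and $\rho_k=0$ at the light positions.

Then $S\ge\eta V/32$ and $q=\gamma q_1/4$. Hence $S/q\ge\eta N^{2/3}/8\ge N^{1/6}/8$, and we may take $\Delta=2N$. For large $N$, Proposition 3.4(ii) gives

$$W(\mathbf z)\ge\frac{\eta^3V}{CN^{2/3}\ln^{15}N}.$$

The energy is at most $\gamma p+2N\le4N$.

*Case 2: $V<\gamma q_1N^{2/3}$ and $\gamma q_1\ge C_4U\ln N$,* where $C_4$ is a large constant. Put $\sqrt\gamma$ at the position of $q_1$, and zero at the other heavy positions. Give the light positions amplitude $r$ and independent uniform phases from the alphabet. The energy is at most $3N$.

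With $\mathbf v_k$ as in Appendix D, the norm of $\sum_{k\text{ light}}z_ke(k\nu)\mathbf v_k$ has mean at most $\sqrt{2U}$. By the bounded differences inequality, it exceeds its mean by $t$ with probability at most $e^{-t^2/(4U)}$. A grid of $7N$ points shows that, with probability at least $1/2$, its maximum over $\nu$ is at most $C\sqrt{U\ln N}\le\frac12\sqrt{\gamma q_1}$.

Repeat the draw until the grid certifies this bound. The triangle inequality then gives $W(\mathbf z)\ge\gamma q_1/4\ge V/(4N^{2/3})$.

*Case 3: $V<\gamma q_1N^{2/3}$ and $\gamma q_1<C_4U\ln N$.* Choose $y_k=\rho_k=\rho\sqrt{q_h/Q_{kk}}$ at the heavy positions. Choose $y_k=r$ and $\rho_k=\rho$ at the light ones.

Then $q=\rho^2q_h$ and $S=\rho^2(hq_h+U)$. Hence $S/q\ge h\ge\sqrt N/8$, and we may take $\Delta=17N^{3/2}$. Proposition 3.4(ii) gives

$$W(\mathbf z)\ge\frac{\rho^2U(h/N)^2}{C\ln^{15}N}\ge\frac{\eta^4\gamma q_1}{C\ln^{16}N}\ge\frac{\eta^4V}{CN^{2/3}\ln^{16}N}.$$

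The heavy amplitudes are at most $2\rho\le1$, and the energy is at most $2N$. ■

### G. Proof of Proposition 6.1

Put $n=\lceil N/\kappa\rceil$ and $L=N-3n$. Then $3\le n\le4N/(3\kappa)\le N/9$, so $L\ge2N/3\ge6n$. By the main theorem of [7], there is $U\in\mathcal P_n$ with coefficients $\pm1$ and $\sqrt n/C\le|U|\le C\sqrt n$ everywhere.

For $\delta\in(0,1]$, chosen below, let

$$A_0=e(n\nu)U,\qquad B_0=(1+\delta\cos2\pi n\nu)A_0,\qquad\sum_ka_ke(k\nu)=A_0+e(L\nu)B_0.$$

Both $A_0$ and $B_0$ lie in $\mathcal P_{3n}$. Exactly $2n$ of the $a_k$ have modulus one, another $2n$ have modulus $\delta/2$, and the rest vanish.

Take first the rank-one matrix $\mathbf Q$ for which $f(\mathbf c,\nu)=|\sum_ka_k(c_k/s_k)e(k\nu)|^2$. Its trace lies in $[2n,3n]$, and its spread is at most $\kappa/2$. If $\|\mathbf c-\mathbf s\|_\infty\le\varepsilon$, then

$$f(\mathbf c,\nu)=|A+e(L\nu)B|^2,\qquad A=A_0+A_1,\quad B=B_0+B_1,$$

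where $A_1,B_1\in\mathcal P_{3n}$ and $\int(|A_1|^2+|B_1|^2)\le3\varepsilon^2n$.

Add the inequalities (1) for $A_1$, $B_1$, $A_1'/n$, and $B_1'/n$. On some cell $[i/n,(i+1)/n]$, all four functions are bounded by $C\varepsilon\sqrt n$. For small $\varepsilon_0$, we have $\sqrt n/C\le|A|\le C\sqrt n$ and $|A'|\le Cn^{3/2}$ on this cell. There,

$$R:=B/A=1+\delta\cos2\pi n\nu+R_1,\qquad|R_1|\le C_5\varepsilon,\quad|R_1'|\le C_5\varepsilon n,$$

with $C_5$ independent of $\delta$ and $\mathbf c$. Set $\delta=2C_5\varepsilon$, so that $|R'|\le C\varepsilon n$. Decrease $\varepsilon_0$ so that $\delta\le1$, $|R|\ge1/2$, and $|R'/R|\le n$.

Now $|R|>1$ at the left endpoint of the cell, and $|R|<1$ at its midpoint. Thus $|R(\nu_*)|=1$ at an intermediate point. The interval $[\nu_*,\nu_*+2/L]$ lies in the cell. On it, the argument of $e(L\nu)R(\nu)$ increases at rate at least $2\pi L-n\ge\pi L$, so it equals $\pi$ modulo $2\pi$ somewhere. At that point,

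$$f(\mathbf c,\nu)=|A|^2(1-|R|)^2\le Cn(\varepsilon n/L)^2\le C\varepsilon^2\kappa^{-2}\operatorname{tr}\mathbf Q.$$

Finally, add a sufficiently small positive multiple of $\mathbf I$ to $\mathbf Q$. The spread stays below $\kappa$. Since $\|\mathbf c\|^2\le4N$, the bound persists with a larger constant. ■

### H. Proof of Proposition 6.2

We first show that a polynomial $\Pi(z_0,\dots,z_{d-1})$, of degree at most one in each variable and with coefficients bounded by $\sqrt\gamma$, satisfies

$$\min_{|z_0|=\dots=|z_{d-1}|=1}|\Pi|\le\sqrt\gamma.\tag{17}$$

This is clear with no variables. Write $\Pi=A+z_{d-1}B$. The minimum over $z_{d-1}$ is $\big||A|-|B|\big|$. If this vanishes somewhere, we are done. Otherwise, by connectedness of the torus, one of $|A|,|B|$ exceeds the other everywhere. The induction hypothesis applied to the larger one proves (17).

Choose unimodular $\omega_i$ so that $\prod_{i<d}(z^{L^i}-\omega_i)$ has $N-1$ distinct roots $e(-\nu_r)$. Its coefficient vector $\mathbf w$ is unimodular at the $2^d$ subset sums of $1,L,\dots,L^{d-1}$ and vanishes elsewhere. It spans the orthogonal complement of the vectors $\mathbf p(\nu_r)$. Hence $2^d\mathbf M^{-1}\to\mathbf w\mathbf w^H$ as $\beta\to\infty$.

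For $\mathbf Q=\mathbf w\mathbf w^H$, formula (5) gives $V=\gamma2^d$. For every $\mathbf c\in\mathcal C_\gamma$,

$$f(\mathbf c,\nu)=\big|\Pi\big(e(\nu),e(L\nu),\dots,e(L^{d-1}\nu)\big)\big|^2,$$

with $\Pi$ as in (17). Let $z_i=e(t_i)$, with $0\le t_i<1$, be a minimizer in (17). Put $\nu=\sum_i\lfloor Lt_i\rfloor L^{-i-1}$. Each $L^i\nu$ is within $1/L$ of $t_i$ modulo one, so

$$\sqrt{f(\mathbf c,\nu)}\le\sqrt\gamma\,\big(1+2\pi d\,2^d/L\big)\le(1+\pi)\sqrt\gamma.$$

We have $(1+\pi)^2<18$, and both optimal values are homogeneous and continuous in $\mathbf Q$. The claim therefore holds for large finite $\beta$. Finally, $N\le4^{d^2}$ gives the bound on $d$. ■
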